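# Best of both worlds for every convex class of bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stochastic and adversarial guarantees can be combined in every bandit problem whose mean reward functions form a convex class. The cost is polylogarithmic in the horizon $n$ and does not depend on the number of arms or on any dimension. We are given two black boxes: a stochastic algorithm with pseudo-regret $S(f)$ on instance $f$, and an algorithm with pseudo-regret $A$ against oblivious adversaries. From them we build one algorithm with pseudo-regret $\tilde O(S(f))+1$ on every stochastic instance and $2A+\tilde O(\sup_f S(f)+\sqrt n)$ against every oblivious adversary. For Gaussian noise nothing else is assumed about the two algorithms. For arbitrary bounded rewards the same holds if the stochastic algorithm uses polylogarithmically many batches.

## 1 Introduction

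In a bandit problem a player repeatedly chooses an arm and sees only the reward of that arm. We allow an arbitrary set of arms and assume that the mean rewards are given by a function from a convex class $\mathcal F$. Examples are $K$-armed bandits, linear bandits on any action set, kernel bandits, Lipschitz bandits, and bandits with concave rewards.

In the *stochastic* world one function $f\in\mathcal F$ is used throughout, and good algorithms have much smaller regret on easy functions than in the worst case. In the *adversarial* world the function may change at every step. The best-of-both-worlds problem asks for a single player that does as well in each world as an algorithm designed for it.

### 1.1 Previous results

Bubeck and Slivkins (2012) raised this problem for $K$ arms and solved it up to logarithmic factors. Auer and Chiang (2016) reached the optimal order $\log n$ for the stochastic pseudo-regret. They also showed that high probability adversarial bounds force order $(\log n)^{2-o(1)}$. Zimmert and Seldin (2021) obtained optimal orders in both worlds, and Ito, Tsuchiya and Honda (2022) added a dependence on the variances.

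Other classes have mostly been treated one at a time, for example linear bandits (Lee et al., 2021; Ito and Takemura, 2023; Zhao and Tan, 2026) and Lipschitz bandits (Podimata and Slivkins, 2021). Dann, Wei and Zimmert (2023) give a general reduction, but its stochastic bound is determined by the adversarial bound and the smallest gap. These results leave open whether *everything* that is achievable in the stochastic world remains achievable for a player that must also withstand an adversary.

### 1.2 Summary of new results

For Gaussian noise and oblivious adversaries we answer this question positively, up to powers of $\log n$. Any stochastic algorithm can be made robust while keeping its regret on each individual instance. The algorithm need not be optimistic, stable, or even randomized, and we need no gap, unique best arm, or finite dimension. In particular, for every convex class one player is nearly minimax optimal in both worlds.

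The main tool is a change-of-measure inequality (Lemma 5). We run the stochastic algorithm on a randomly delayed clock and occasionally repeat the arms it chooses. Roughly speaking, either these repetitions fail a simple variance test, or the run could have come from a stationary environment whose mean is a time average of the adversary's functions.

## 2 Definitions and statement of results

Let $\mathcal X$ be a measurable set of arms and $\mathcal F$ a convex set of measurable functions $\mathcal X\to[0,1]$. We write $f^*=\sup_a f(a)$. The horizon $n\ge2$ is known, and functions $f_1,\dots,f_n\in\mathcal F$ are fixed before play. At time $t$ the player chooses $I_t\in\mathcal X$ and observes a reward $x_t$. We consider two models.

* **Gaussian rewards:** $x_t=f_t(I_t)+\zeta_t$ with independent $\zeta_t\sim N(0,1)$.
* **Bounded rewards:** $x_t\in[0,1]$ is drawn from a distribution with mean $f_t(I_t)$. The distributions are fixed in advance for all times and arms, and may be point masses.

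The regret and the pseudo-regret are
$$R(n)=\sup_a\sum_{t=1}^n f_t(a)-\sum_{t=1}^n f_t(I_t),\qquad \overline R(n)=\mathbb E[R(n)].$$
Throughout, $O(\cdot)$ hides only universal constants, and $\tilde O(\cdot)$ also hides fixed powers of $\log n$.

### 2.1 Stochastic bandit problems

The problem is stochastic if $f_1=\dots=f_n=f$. We are given an algorithm $\mathsf S$. Its pseudo-regret on $f$ after $n$ steps is $S(f)$, and $S^*=\sup_{f\in\mathcal F}S(f)$. In the bounded model, $S(f)$ refers to Bernoulli rewards. Each step has nonnegative regret, so a run that is stopped early also has pseudo-regret at most $S(f)$.

We say that $\mathsf S$ uses $b$ *batches* if it divides its steps into at most $b$ consecutive groups and chooses the size and all arms of a group when the group starts.

### 2.2 Adversarial bandit problems

In an adversarial problem the sequence $f_1,\dots,f_n$ is arbitrary. We are given an algorithm $\mathsf A$ and a number $A>0$. When $\mathsf A$ is told a horizon $n'\le n$, its pseudo-regret is at most $A$ on every sequence of that length.

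### 2.3 Results

Our algorithm SAVE (Stochastic Algorithm with VErification) is given in Section 3. It knows neither $\mathcal F$ nor $S(\cdot)$, and it plays only arms proposed by $\mathsf S$ or $\mathsf A$. It runs $O(\log^2 n)$ copies of $\mathsf S$ and at most one copy of $\mathsf A$, and makes $\mathrm{poly}(n)$ further operations.

**Theorem 1.** *For Gaussian rewards and any $\mathcal F$, $\mathsf S$ and $\mathsf A$, SAVE achieves the following bounds.*

* *On every stochastic problem $f$,*
$$\overline R(n)\le O(\log^{10}n)\,S(f)+1.$$
* *On every adversarial problem,*
$$\overline R(n)\le 2A+O\big(S^*\log^{12}n+\sqrt n\log^6 n\big).$$

A player with adversarial pseudo-regret $A$ also has pseudo-regret at most $A$ on all stochastic problems. Hence only algorithms with $S^*\le A$ are candidates for such a guarantee. For $A\ge\sqrt n$, the theorem says that this obvious restriction is the only one, up to logarithms. Choosing $\mathsf S$ and $\mathsf A$ nearly minimax optimal gives a special case.

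**Corollary 2.** *For Gaussian rewards and any convex class, let $S_n$ be the stochastic minimax pseudo-regret, and let $A_n$ be the largest adversarial minimax pseudo-regret over horizons at most $n$. One player has pseudo-regret $\tilde O(S_n+1)$ on all stochastic problems and $\tilde O(A_n+\sqrt n)$ on all adversarial problems.*

**Theorem 3.** *For bounded rewards, a variant of SAVE has $\overline R(n)\le O(\log^5 n)\,S(f)+1$ on every stochastic problem, together with the following adversarial bounds.*

* *If $\mathsf S$ uses $b$ batches, with $b$ known, then $\overline R(n)\le 2A+O\big(bS^*\log^6 n+\sqrt{bn}\log^3 n\big)$.*
* *If $\mathsf S$ is fully adaptive and has worst-case pseudo-regret at most $cm^\alpha$ after any $m\le n$ steps, where $c\ge1$ and $\frac12\le\alpha<1$, then $\overline R(n)\le 2A+\tilde O(cn^{(1+\alpha)/2})$.*

**Remark.** Convexity is needed. Take two Bernoulli arms and $\mathcal F=\{(\frac12,\frac12-\Delta),(\frac12,1)\}$ with $\Delta=n^{-1/3}$. Two batches give $S^*=O(\log n)$, and $A=O(\sqrt n)$ is achievable. But an adversary can mix the two functions to imitate $(\frac12,\frac12+\Delta)$. By the usual two-point argument, pseudo-regret $o(n^{1/3})$ on the first function then forces adversarial pseudo-regret $\Omega(n^{2/3})$.

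### 2.4 Comparison with related work

Dann, Wei and Zimmert (2023) start from an adversarial algorithm with regret $\sqrt{cn}$ that is stable under importance weighting. They obtain stochastic regret of order $(c\log n)/\Delta$, where $\Delta$ is the smallest gap. Lee et al. (2021) match the asymptotically optimal regret of a finite linear bandit within a factor of order $\log(n|\mathcal X|)$, plus terms that depend on the dimension and the gaps. Our bounds hold at every horizon, for any stochastic algorithm, and contain neither $|\mathcal X|$ nor a gap. They therefore cover classes such as kernel and convex bandits, whose adversarial regret has recently been sharpened (Iwazaki, 2026; Bakhtiari et al., 2026). General methods for combining bandit algorithms (Agarwal et al., 2017) cannot preserve logarithmic regret (Pacchiano et al., 2020).

Specialized results lose far fewer logarithms, and many of them allow adaptive adversaries. We make no claim about adaptive adversaries. Theorem 1 uses that the noise variance is known, and we do not know whether the dependence on $b$ in Theorem 3 can be removed.

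Several ingredients come from earlier work. Testing and then switching is due to Bubeck and Slivkins (2012). Our reward test and our use of negative regret follow Auer and Chiang (2016). Replays on many scales are used for non-stationary bandits (Auer, Gajane and Ortner, 2019; Chen et al., 2019; Wei and Luo, 2021), and our distribution of replay lengths is Levin's work investment strategy (see Goldreich, 2017). Random-sign mixtures and chi-square tests are classical in signal detection (Ingster and Suslina, 2003).

### 2.5 Proof sketch of Theorem 1

Let $g$ be the average of the functions $f_t$ over a time interval. By convexity $g\in\mathcal F$, so a run of $\mathsf S$ on $g$ would earn almost $g^*$ per step. We verify that an *earlier* run of $\mathsf S$ could have been produced by $g$. The average reward of that run is then nearly an upper bound on $g^*$, and the player can compare this bound with its own rewards.

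Slow changes are found by repeating the arms of the earlier run. Fast fluctuations are the difficulty, because $\mathsf S$ may react to every single observation. Consider a run of length $M$ and fluctuations of size $\alpha$ that last for $h$ steps. If each group of $h$ steps is delayed by $0$ or $h$ at random, the fluctuations reach $\mathsf S$ with a random sign. Each group then contributes relative entropy about $(h\alpha^2)^2$, and the total is $Mh\alpha^4$. A variance test of length $M$ detects these fluctuations just when $Mh\alpha^4$ is large. Lemma 5 makes this match rigorous for all scales at once and for adaptively chosen arms.

## 3 The SAVE algorithm

Let $L=\lceil C_0\log n\rceil$ for a sufficiently large universal constant $C_0$, and let $B=L^8$. For $N=1,2,4,\dots$, *epoch $N$* consists of the times in $[N,2N)$. It is *long* if $N\ge4L^{11}$, and *short* otherwise.

In a long epoch the algorithm performs $L$ *trials*. Each trial runs a fresh copy of $\mathsf S$ for $m_N$ steps, reports a value, and launches *checks*. Let $v_N$ be the largest report of epoch $N$, with $v_N=0$ for short epochs. For $4N\le t<8N$, with sums over epochs, put
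$$g_t=\frac1{t-2N}\sum_{s=2N}^{t-1}f_s,\qquad U(t)=\sum_{N'<N}2N'v_{N'}+(t-2N)v_N .$$
Also put
$$\Gamma=\sqrt{Ln}+\sum_{N\le n\text{ long}}6N\sqrt{L/m_N}.$$
Trials and checks obtain rewards by *requesting* arms.

> **Algorithm SAVE.** Start a background copy of $\mathsf S$. For $t=1,\dots,n$:
>
> 1. If $t\ge4$, let $N$ be the epoch with $4N\le t<8N$.
>    - (a) If a check launched in epoch $N$ fails its test at time $t$, switch to $\mathsf A$.
>    - (b) If $U(t)-\sum_{s<t}x_s>A+\Gamma$, switch to $\mathsf A$.
> 2. Put the request of the current trial, if any, on lane 1. Put the requests of checks on lanes $2,3,\dots$. If more than $L$ lanes are needed, switch to $\mathsf A$.
> 3. Draw a lane uniformly from $\{1,\dots,L\}$. If it holds a request, *serve* it: play the requested arm and return the reward. Otherwise let the background copy take one step.

After a switch, a fresh copy of $\mathsf A$ plays all remaining steps.

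### 3.1 Trials and their clocks

For a long epoch let $M=2^J$ be the largest power of two not exceeding $N/L^2$, and let $m=m_N=\lfloor M/(2LB)\rfloor$. Then $N/m\le8L^{11}$, and so $\Gamma=O(L^6\sqrt n)$. The trials occupy consecutive slots of $LM$ time steps.

A trial that starts at time $t_0$ draws independent fair bits $\epsilon_{j,r}\in\{0,1\}$. Its *ticks* $i=0,\dots,M-1$ take place at the times $t_i+\sigma_i$, where
$$t_i=t_0+i+\sum_{j=0}^{J-1}2^j\lfloor i/2^j\rfloor,\qquad \sigma_i=\sum_{j=0}^{J-1}2^j\epsilon_{j,\lfloor i/2^j\rfloor}. \tag{1}$$
Thus bit $j$ of the delay $\sigma_i$ is redrawn every $2^j$ ticks. The times increase strictly, because $\lfloor i/2^j\rfloor+\epsilon_{j,\lfloor i/2^j\rfloor}$ is non-decreasing in $i$. They are smaller than $t_0+(J+2)M$.

At each tick an unfinished trial requests the arm that its copy of $\mathsf S$ currently proposes. Once this arm has been served $B$ times, the copy receives the mean of the $B$ rewards plus independent $N(0,1-1/B)$ noise. After $m$ such inputs the trial is finished and reports their mean. If it runs out of ticks first, it reports $0$.

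### 3.2 Tests for detecting non-stochastic rewards

Whenever a trial is served an arm $a$, say at time $s$, it launches a check. The check draws an independent length $\ell\in\{1,\dots,M\}$ with $\mathbb P\{\ell\ge d\}=1/d$ for $1\le d\le M$. It then makes two kinds of requests.

* It requests $a$ at all times in its *window* $\{s+1,\dots,s+\ell\}$. The window lies within the trial's slot.
* During its *audit* $[2N,8N)$, it requests $a$ at each time independently with probability $\ell/N$.

Let $\chi_u$ indicate that the check is served at time $u$. For $4N\le t<8N$, let $\hat g$ be a point of $\{0,\frac1n,\dots,1\}$ nearest to
$$\frac{NL}{\ell\,(t-2N)}\sum_{u=2N}^{t-1}\chi_ux_u .$$

A *grid* consists of $q\ge1$ consecutive intervals $C_1,\dots,C_q$ of a common length $h$. The *energy* of a sequence $\xi$ on this grid is
$$\mathrm{en}(\xi)=\frac1h\sum_{r=1}^q\Big(\sum_{u\in C_r}\xi_u\Big)^2 .$$
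The check *passes* at time $t$ if on every grid inside its window
$$\mathrm{en}\big((\chi_u(x_u-\hat g))_u\big)\le q/L+3L\sqrt q. \tag{2}$$

## 4 Preliminaries for the analysis of SAVE

We analyze the version of SAVE that never switches. It agrees with SAVE until the switch. If this version runs out of lanes, each surplus request receives an imaginary independent reward of its arm with probability $1/L$. Thus every request is served with probability $1/L$.

A sequence $\xi$ is *$\eta$-quiet* on an interval if $\mathrm{en}(\xi)\le\eta^2\sqrt q$ on every grid inside the interval. This property passes to subintervals. The case $q=1$ gives $|\sum_{u\in C}\xi_u|\le\eta\sqrt{|C|}$ for each subinterval $C$.

**Lemma 4.** *With probability at least $1-1/(2n)$ the following holds.*

* *(a) No time step needs more than $L$ lanes.*
* *(b) $|\sum_{s<t}(x_s-f_s(I_s))|\le\sqrt{Ln}$ for all $t$.*
* *(c) If a check with arm $a$ passes at time $t$, then $u\mapsto f_u(a)-g_t(a)$ is $\sqrt{18L^3}$-quiet on its window.*
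* *(d) If the problem is stochastic, then all checks pass, and $v_N\le f^*+\sqrt{L/m_N}$ for all long epochs.*

The proof is in Appendix B.

Now let $\Omega=\{0,\dots,M-1\}$ and $\xi:\Omega\to[-\eta,\eta]$. For $\sigma\in\Omega$, let $d$ be the smallest number such that $\{\sigma+1,\dots,\sigma+d\}\subseteq\Omega$ and $\xi$ is not $\eta$-quiet on this interval. The *hazard* of $\xi$ is $\kappa(\sigma)=1/d$, with $\kappa(\sigma)=0$ if there is no such $d$.

**Lemma 5.** *Let $M=2^J$, $J\ge1$, and $0<\eta^2\le10^{-6}J^{-5}$. Under $\mathbb Q$, let $W$ be a standard Brownian motion for a filtration $(\mathcal G_\tau)$, and let the delays in (1) be independent of $\mathcal G_M$. For $0\le i<M$ let $\xi_i:\Omega\to[-\eta,\eta]$ be $\mathcal G_i$-measurable, with hazard $\kappa_i$. Define $\mathbb P$ by*
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_{i<M}\Big(\xi_i(\sigma_i)(W_{i+1}-W_i)-\tfrac12\xi_i(\sigma_i)^2\Big),$$
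*so that under $\mathbb P$ the process $W$ has drift $\xi_i(\sigma_i)$ on $[i,i+1)$. Then for every $\mathcal E\in\mathcal G_M$,*
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal E}\,e^{-\sum_i\kappa_i(\sigma_i)}\Big]\le2\,\mathbb Q(\mathcal E)+\tfrac1{50}.$$

The proof is in Appendix C.

## 5 Analysis of SAVE for adversarial bandits

Put $\varepsilon_N=20S^*/m_N+5/\sqrt{m_N}$ for long epochs and $\varepsilon_N=1$ for short ones. Call a trial *misleading for* $g\in\mathcal F$ if both of the following hold:

* its report is below $g^*-\varepsilon_N$;
* for each of its checks, with arm $a$, the sequence $u\mapsto f_u(a)-g(a)$ is $\sqrt{18L^3}$-quiet on the window.

**Lemma 6.** *For each fixed $g\in\mathcal F$, a trial is misleading for $g$ with probability at most $1/4$.*

We first derive the regret bound. The functions $g_t$ are not random, and they lie in $\mathcal F$ by convexity. Whether a trial is misleading depends only on its own randomness, the lengths of its checks, and the lanes and noise in its slot. So these events are independent for different trials. The probability that, for some $t$, all $L$ trials of the epoch tested at time $t$ are misleading for $g_t$ is at most $n4^{-L}\le1/(2n)$.

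Assume that this does not happen and that the statements of Lemma 4 hold. By Lemma 4(c),
$$g_t^*\le v_N+\varepsilon_N\quad\text{whenever all checks tested at time $t\in[4N,8N)$ pass.} \tag{3}$$
For short epochs (3) is trivial.

Let $t$ be the last time played before the switch, with $t=n$ if there is none. We may assume $t\ge4$, so that $4N\le t<8N$ for some epoch $N$. Split $[2,t)$ into $[2N,t)$ and the intervals $[2N',4N')$ for $N'<N$. Applying (3) at time $t$ and at the times $4N'$ gives
$$\sup_a\sum_{s<t}f_s(a)\le1+U(t)+\sum_{N'\le N}6N'\varepsilon_{N'}.$$
The last interval always contains a whole epoch. In this way a recent change that is still undetected is offset by earlier negative regret.

Since Step 1.b did not switch at time $t$, Lemma 4(b) gives
$$U(t)\le\sum_{s<t}f_s(I_s)+A+\Gamma+\sqrt{Ln}.$$
The long epochs contribute $O(L^{12}S^*+L^6\sqrt n)$ to $\sum N'\varepsilon_{N'}$, because $N/m_N\le8L^{11}$. The short epochs contribute $O(\min\{n,L^{11}\})=O(L^6\sqrt n)$. Hence, with probability at least $1-1/n$, the regret before the switch is at most
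$$A+O(L^{12}S^*+L^6\sqrt n).$$
It is always at most $n$. Given the history at the switch, $\mathsf A$ faces a fixed sequence and adds at most $A$ in expectation. This proves the adversarial bound of Theorem 1.

### 5.1 Bounding the probability of a misleading trial

**Proof of Lemma 6.** Adding $N(0,1-1/B)$ noise to the mean of $B$ rewards is equivalent to adding independent $N(0,B-1)$ noise to each of them. We use the second description.

If the trial is served arm $a_i$ at tick $i$, write the perturbed reward as $g(a_i)+\sqrt B\,(W_{i+1}-W_i)$, and set
$$\xi_i(\sigma)=\frac{f_{t_i+\sigma}(a_i)-g(a_i)}{\sqrt B},\qquad\sigma\in\Omega.$$
At all other ticks set $\xi_i=0$ and let $W_{i+1}-W_i$ be an independent standard Gaussian. Interpolate $W$ by independent Brownian bridges.

Let $\mathcal G_\tau$ be generated by $W$ up to time $\tau$, the random seed of the copy of $\mathsf S$, and the $M$ indicators that lane 1 is drawn at the ticks. The ticks occur at distinct times, so these indicators are independent of the delays. Each $\xi_i$ is $\mathcal G_i$-measurable, and the trial has the law $\mathbb P$ of Lemma 5. We take $\eta^2=18L^3/B=18L^{-5}$, which is admissible for large $C_0$.

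Given the whole trial, the lengths of its checks are independent. The sequence on the window launched at tick $i$ fails to be quiet with probability at least $\kappa_i(\sigma_i)$. Let $\mathcal E$ be the event that the report is below $g^*-\varepsilon_N$. The trial is then misleading with probability at most
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal E}\prod_i(1-\kappa_i(\sigma_i))\Big]\le2\mathbb Q(\mathcal E)+\tfrac1{50}.$$

Under $\mathbb Q$ the copy of $\mathsf S$ faces exactly the stochastic problem $g$. The event $\mathcal E$ requires one of three things, which we bound by the inequalities of Chebyshev and Markov.

* The trial runs out of ticks. This has probability at most $4L/M\le1/100$.
* The regret of its $m$ steps exceeds $20S^*$. This has probability at most $1/20$.
* The mean of its $m$ noise terms is below $-5/\sqrt m$. This has probability at most $1/25$.

Thus $\mathbb Q(\mathcal E)\le1/10$. ∎

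## 6 The stochastic analysis

Let $f_t=f$ for all $t$, and let $R'$ be the regret of the version that never switches. Every copy of $\mathsf S$ now receives inputs with law $N(f(a),1)$. The background copy contributes at most $S(f)$ to $\mathbb E[R']$.

A trial plays each proposal of its copy at most $B$ times, and each such play launches one check. Given its arm, a check is served at most $7\,\mathbb E[\ell]/L\le7(1+\log n)/L\le1$ times in expectation. So a trial and its checks contribute at most $2B\,S(f)$. There are at most $L^2$ trials, and therefore $\mathbb E[R']\le3L^{10}S(f)$.

On the event of Lemma 4, only Step 1.b can cause a switch. Moreover, parts (b) and (d) give
$$U(t)-\sum_{s<t}x_s\le R'+\Gamma .$$
On this event a switch thus requires $R'>A$, which has probability at most $\mathbb E[R']/A$. The expected regret after a switch is at most $\min\{A,n\}$. Hence
$$\overline R(n)\le2\,\mathbb E[R']+1\le6L^{10}S(f)+1 .$$
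This completes the proof of Theorem 1.

## References

A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.

P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.

Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. COLT, 2019.

C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.

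O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.

Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Ito, K. Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. COLT, 2023.

S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.

S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.

A. Pacchiano et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.

C. Podimata, A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. COLT, 2021.

H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.

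C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

M. Zakai. On the optimal filtering of diffusion processes. *Z. Wahrsch. Verw. Gebiete*, 1969.

C. Zhao, V. Tan. Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.

J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Concentration inequalities

We use the Hoeffding–Azuma inequality for sub-Gaussian martingale differences. We also use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10): if independent $Y_r$ satisfy $\sum_r\mathbb E|Y_r|^k\le k!\,vc^{k-2}/2$ for all integers $k\ge2$, then $|\sum_r(Y_r-\mathbb EY_r)|\le\sqrt{2vz}+cz$ with probability at least $1-2e^{-z}$.

For $z\ge1$, each of the following two consequences holds with probability at least $1-4e^{-z}$.

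**(A1)** A sum $Y$ of independent indicators satisfies $|\sqrt Y-\sqrt{\mathbb EY}|=O(\sqrt z)$.

**(A2)** Let $Y_1,\dots,Y_q$ be independent with mean vector $\mu$, and let each $Y_r-\mu_r$ be $O(1)$-sub-Gaussian. Then
$$\Big|\sum_rY_r^2-\|\mu\|^2-\sum_r\operatorname{Var}Y_r\Big|\le\tfrac12\|\mu\|^2+O(z\sqrt q).$$
To see this, apply Hoeffding's inequality to $\sum\mu_r(Y_r-\mu_r)$ and Bernstein's inequality to $\sum(Y_r-\mu_r)^2$.

Finally, we use the method of mixtures (Robbins and Siegmund, 1970).

**(A3)** Let $X$ be a continuous local martingale with $X_0=0$ and quadratic variation $V$, and let $v_0>0$. Then
$$\sqrt{\frac{v_0}{V+v_0}}\,\exp\frac{X^2}{2(V+v_0)}$$
is a nonnegative supermartingale starting at 1. It reaches a level $y$ with probability at most $1/y$.

## Appendix B. Proof of Lemma 4

We apply Appendix A to polynomially many events. We take $z$ to be a large enough multiple of $\log n$ for a union bound, and then choose $C_0$ so that $L/z$ is a large enough constant.

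**(a)** Draw in advance a length and audit coins for every time $s$ in a long epoch, whether or not a check is launched at $s$. The number of check requests at time $t$ is then at most a sum of independent indicators, one for each $s<t$. Windows contribute at most $\sum_{d\le n}1/d$ to its mean. Audits come from at most two epochs, and each epoch contributes at most $N\cdot\mathbb E[\ell]/N$. The mean is therefore at most $3(1+\log n)$, and (A1) applies.

**(b)** This statement and the bound on $v_N$ in (d) follow from the Hoeffding–Azuma inequality.

**(c) and (d)** Condition on the history up to the launch of a check and on its length. Each request is served with probability $1/L$ whatever its lane. So the later pairs $(\chi_u,\chi_ux_u)$ are independent.

The audit up to time $t$ has $\lambda\ge2\ell/L$ expected observations. By Bernstein's inequality, the unrounded estimate differs from $g_t(a)$ by $O(\sqrt{z/\lambda}+z/\lambda)$. After rounding the error is also at most 1. Thus
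$$|\hat g-g_t(a)|\le L/\sqrt\ell. \tag{4}$$

Fix $\gamma\in\{0,\frac1n,\dots,1\}$ and a grid in the window. Put $d_u=f_u(a)-\gamma$ and $Y_r=h^{-1/2}\sum_{u\in C_r}\chi_u(x_u-\gamma)$. Then
$$\|\mu\|^2=\frac{\mathrm{en}(d)}{L^2},\qquad \frac qL\le\sum_r\operatorname{Var}Y_r\le\frac qL+\frac1L\sum_ud_u^2 .$$
Inequality (A2) holds with error term $L\sqrt q$ for all grids and all $\gamma$, and in particular for $\gamma=\hat g$.

If (2) holds, then $\frac12\|\mu\|^2\le4L\sqrt q$, so $\mathrm{en}(d)\le8L^3\sqrt q$. A constant sequence $\delta$ has energy at most $\ell\delta^2$. By (4), the energy of $f_u(a)-g_t(a)$ is at most $16L^3\sqrt q+2L^2\le18L^3\sqrt q$. This is (c).

In a stochastic problem $d$ is constant, and $\sum d_u^2\le L^2$ by (4). Then $\|\mu\|^2\le1$, and the left side of (2) is at most $q/L+L+\frac32+L\sqrt q$. So the check passes. ∎

## Appendix C. Proof of Lemma 5

A *$k$-cell* is a set $\{r2^k,\dots,(r+1)2^k-1\}\subseteq\Omega$. The operator $E_k$ replaces a function on $\Omega$ by its averages over the $k$-cells. Inequalities between functions on $\Omega$ are pointwise, and "quiet" means $\eta$-quiet.

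### C.1 The hazard controls the energy

Fix $\xi:\Omega\to[-\eta,\eta]$ with hazard $\kappa$.

**Lemma 7.** *Every interval $I\subseteq\Omega$ is a disjoint union of at most $3J(1+\sum_I\kappa)$ intervals on which $\xi$ is quiet.*

**Proof.** Single points are quiet. Cut $I$ greedily from the left into maximal quiet intervals $I_1,\dots,I_q$, of lengths $\ell_1,\dots,\ell_q$. For $r\le q-2$, the interval $I_{r+1}$ together with the next point is not quiet. Hence $\kappa\ge1/(\ell_r+\ell_{r+1})$ on $I_r$. It follows that $\sum_{I_r}\kappa\ge1/3$ unless $\ell_{r+1}>2\ell_r$. The latter cannot hold for $J$ consecutive values of $r$. So $\sum_I\kappa\ge\frac13\lfloor(q-2)/J\rfloor$, which gives the claim. ∎

For $\pi:\Omega\to[0,1]$, let $\rho_k(\pi)$ be the function whose value on a $k$-cell $C$ is
$$2^{-k}\Big(\sum_{\sigma\in C}\pi(\sigma)\kappa(\sigma)+\sum_{\sigma,\sigma+1\in C}|\pi(\sigma+1)-\pi(\sigma)|\Big).$$

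**Lemma 8.** *Let $l\le k$ and $\pi=\pi'\pi''$, where both factors take values in $[0,1]$ and $\pi'$ is constant on $l$-cells. With $r=2^{-k}+\rho_k(\pi)$,*
$$E_k\big[\pi'\,(E_l[\pi''\xi])^2\big]\le6J\eta^2\big(\sqrt{2^{-l}r}+r\big).$$

**Proof.** We work in one $k$-cell. First let $O$ be a disjoint union of $q$ quiet intervals. Each of them consists of some number $p_i$ of full $l$-cells and at most two fragments of $l$-cells. Consider the energy of $\mathbf 1_O\xi$ on the grid of all $l$-cells.

The full cells contribute at most $\eta^2\sum_i\sqrt{p_i}\le\eta^2\sqrt{q2^{k-l}}$. A cell that contains $c$ fragments, of lengths $\lambda_1,\dots,\lambda_c$, contributes at most $2^{-l}(\eta\sum\sqrt{\lambda_i})^2\le\eta^2c$. Dividing by $2^k$ gives
$$E_k\big[(E_l[\mathbf 1_O\xi])^2\big]\le\eta^2\Big(\sqrt{2^{-l}q2^{-k}}+2q2^{-k}\Big). \tag{5}$$

Now let $O_\theta=\{\pi>\theta\}$. Its number of components is at most one plus the number of neighboring pairs that it separates. Integrating the latter number over $\theta$ gives the variation of $\pi$. By Lemma 7, $O_\theta$ is therefore a disjoint union of $q_\theta$ quiet intervals with $\int_0^1q_\theta2^{-k}\,d\theta\le3Jr$.

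Since $\pi'E_l[\pi''\xi]=\int_0^{\pi'}E_l[\mathbf 1_{O_\theta}\xi]\,d\theta$, the Cauchy–Schwarz inequality gives
$$\pi'(E_l[\pi''\xi])^2\le\int_0^1(E_l[\mathbf 1_{O_\theta}\xi])^2\,d\theta .$$
Apply $E_k$, then (5) and Jensen's inequality. ∎

### C.2 The likelihood ratio on all scales

From now on we work under $\mathbb Q$. For $\tau\in[i,i+1)$ we write $\xi=\xi_i$ and $\kappa=\kappa_i$. A *$k$-group* is a time interval $[r2^k,(r+1)2^k)\subseteq[0,M)$. Let $G_k$ be the $k$-group that contains $\tau$, and let $\tau_k$ be its left endpoint.

The bits of the delay with index at least $k$ are constant on $G_k$. Set them to the corresponding bits of $\sigma\in\Omega$, and average over all lower bits drawn during $G_k$ while keeping $\mathcal G_M$ fixed. This defines
$$\Lambda_{G_k}(\tau)(\sigma)=\operatorname{average}\ \exp\Big(\int_{\tau_k}^\tau\xi\,dW-\int_{\tau_k}^\tau\big(\tfrac12\xi^2+\kappa\big)\,ds\Big),$$
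where the integrands are evaluated at the current delay. It is a positive function that is constant on $k$-cells. These are unnormalized filters in the sense of Zakai (1969).

For $k=J$ we obtain a nonnegative supermartingale $\Lambda$, and
$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal E}e^{-\sum_i\kappa_i(\sigma_i)}\big]=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}\Lambda(M)]. \tag{6}$$

Put $F_0=\Lambda_{G_0}(\tau)$ and $F_k=\Lambda_{G_k}(\tau_{k-1})$ for $k\ge1$, and let $w_k=F_0\cdots F_k$. The factor $F_k$ is constant on $k$-cells, and for $k>j$ it does not change during a $j$-group. The two halves of a $k$-group use independent bits of index below $k$. Hence
$$\Lambda_{G_k}(\tau)=F_k\,E_k[\Lambda_{G_{k-1}}(\tau)]=E_k[w_k].$$
Within a tick, $dF_0=F_0(\xi\,dW-\kappa\,d\tau)$. Therefore $\Lambda_{G_k}=1+X_{G_k}-K_{G_k}$, where
$$X_{G_k}=\int_{\tau_k}^\tau\mu_k\,dW,\qquad\mu_k=E_k[w_k\xi],\qquad K_{G_k}=\int_{\tau_k}^\tau E_k[w_k\kappa]\,ds .$$
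Let $V_{G_k}=\int_{\tau_k}^\tau\mu_k^2\,ds$. We extend these processes continuously by constants outside their groups.

Put $v_0=\eta^2/M$. Let $\tau^*$ be the first time at which, for some group $G$ and some $\sigma$,
$$\text{(i) }\ |X_G|\ge\frac1{J+1}\qquad\text{or}\qquad\text{(ii) }\ X_G^2\ge20J(V_G+v_0).$$
Set $\tau^*=\infty$ if there is no such time. Until Section C.4 we argue pathwise for $\tau<\min\{\tau^*,M\}$.

Each $F_l$ has the form $1+X-K$, where $X=X_{G_l}$ and $K=K_{G_l}$ are evaluated at a time at most $\tau$. Write
$$F_l=H_lT_l,\qquad H_l=1+X,\qquad T_l=1-K/H_l\in[0,1].$$
Any product of distinct factors $H_l$ lies in $[\frac14,3]$. Also $K_G\le1+X_G\le2$. For $j\le k$ define
$$\pi_k=T_0\cdots T_k,\qquad\pi_{j,k}=T_{j+1}\cdots T_k,\qquad\rho_k=\rho_k(\pi_k),\qquad D_{j,k}=\int_{\tau_j}^\tau\rho_k\,ds .$$
The weight $\pi_{j,k}$ is constant on $j$-cells and does not change during a $j$-group.

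**Lemma 9.** *For $j\le k$ we have $E_k[\pi_{j,k}D_{j,j}]\le D_{j,k}\le40J$.*

**Proof.** We have $\pi_k=\pi_{j,k}\pi_j$. Dropping the jumps between different $j$-cells gives $E_k[\pi_{j,k}\rho_j]\le\rho_k$. Integration proves the first inequality.

For the second it suffices to bound $D_{k,k}$. The hazard part of $\rho_k$ is $E_k[\pi_k\kappa]\le4E_k[w_k\kappa]$. Its integral is at most $4K_{G_k}\le8$.

For the variation part we use
$$\pi_k=1-\sum_{l=0}^k(1-T_l)\pi_{l,k}.$$
Term $l$ is nonnegative and constant on $l$-cells, so its variation is at most twice the sum of its values on these cells. Its contribution to $\rho_k$ is thus at most
$$2^{1-l}E_k[(1-T_l)\pi_{l,k}]\le8\cdot2^{-l}E_k[F_{l+1}\cdots F_k\,K_{G_l}(\tau)]=8\cdot2^{-l}\big(K_{G_k}(\tau)-K_{G_k}(\tau_l)\big).$$
An $l$-group has length $2^l$. Integrating group by group therefore gives at most $8K_{G_k}\le16$. Altogether $D_{k,k}\le8+16(J+1)\le40J$. ∎

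### C.3 Induction over the scales

**Lemma 10.** *Let $\beta=1620J^{3/2}\eta^2$. For all $j\le k$,*
$$E_k[\pi_{j,k}V_{G_j}]\le\beta\sqrt{2^{j-k}+D_{j,k}}.$$

**Proof.** We use induction on $j$, simultaneously for all $k$ and $\tau$. For $j=0$ the sums over $l<j$ below are empty.

Let $\phi_l=(E_l[\pi_l\xi])^2$ and $r_k=2^{-k}+\rho_k$. Lemma 8 gives
$$E_k[\pi_{l,k}\phi_l]\le6J\eta^2\big(\sqrt{2^{-l}r_k}+r_k\big)\qquad(l\le k). \tag{7}$$

We have $w_j=\pi_jH_0\cdots H_j$ and $H_0\cdots H_j=H_j+\sum_{l<j}(H_l-1)H_{l+1}\cdots H_j$. Term $l$ of this sum is constant on $l$-cells. Hence
$$\mu_j=H_jE_j[\pi_j\xi]+\sum_{l<j}E_j\big[(H_l-1)H_{l+1}\cdots H_j\,\pi_{l,j}\,E_l[\pi_l\xi]\big].$$
By the Cauchy–Schwarz inequality,
$$\mu_j^2\le18\phi_j+18J\sum_{l<j}E_j[\pi_{l,j}(H_l-1)^2]\;E_j[\pi_{l,j}\phi_l].$$
Since (ii) has not occurred, $(H_l-1)^2\le20J(V_{G_l}+v_0)$. The induction hypothesis and $v_0\le\beta2^{(l-j)/2}$ now give
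$$\mu_j^2\le18\phi_j+720J^2\beta\sum_{l<j}\Big(2^{(l-j)/2}+\sqrt{D_{l,j}}\Big)E_j[\pi_{l,j}\phi_l]. \tag{8}$$

Multiply (8) by $\pi_{j,k}$, apply $E_k$, and integrate over $[\tau_j,\tau]$, an interval of length at most $2^j$. Let $Y=2^{j-k}+D_{j,k}$. By Lemma 9, $\int r_k\le Y\le41J$. Two kinds of terms appear.

*First kind.* For $l\le j$, inequality (7) and the Cauchy–Schwarz inequality give
$$\int2^{(l-j)/2}E_k[\pi_{l,k}\phi_l]\le6J\eta^2\int\big(\sqrt{2^{-j}r_k}+r_k\big)\le6J\eta^2(\sqrt Y+Y)\le45J^{3/2}\eta^2\sqrt Y .$$
The case $l=j$ covers the term $\phi_j$ in (8).

*Second kind.* For $s\in[\tau_j,\tau]$ we have $D_{l,j}(s)\le D_{j,j}(\tau)$. Integrating over the $l$-groups one by one gives $\int2^{-l}D_{l,j}\le D_{j,j}(\tau)$. Also $\int r_j\le41J$. So (7) with $k=j$ and the Cauchy–Schwarz inequality yield
$$\int\sqrt{D_{l,j}}\;E_j[\pi_{l,j}\phi_l]\le6J\eta^2\big(\sqrt{41J}+41J\big)\sqrt{D_{j,j}}\le285J^2\eta^2\sqrt{D_{j,j}} .$$
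By Jensen's inequality and Lemma 9, $E_k[\pi_{j,k}\sqrt{D_{j,j}}]\le\sqrt Y$.

There are at most $J$ values of $l$. Therefore
$$E_k[\pi_{j,k}V_{G_j}]\le\big(810J^{3/2}\eta^2+720\cdot330\,J^5\eta^2\beta\big)\sqrt Y\le\beta\sqrt Y,$$
because $J^5\eta^2\le10^{-6}$. ∎

### C.4 Completing the proof

Lemmas 9 and 10 with $j=k$ show that $V_G\le\beta\sqrt{41J}$ before $\tau^*$. Up to that time,
$$X_G^2\le20J\big(\beta\sqrt{41J}+v_0\big)\le2.1\cdot10^5J^3\eta^2\le\frac{0.21}{J^2}<\frac1{(J+1)^2}.$$
By continuity, $\tau^*\le M$ is possible only through (ii).

Before $\tau^*$ we have $|\mu_k|\le3\eta$, and so $(V_G+v_0)/v_0\le16M^2$. If (ii) occurs at $\tau^*$, the corresponding process in (A3) has reached $e^{10J}/(4M)$. There are at most $2M^2$ pairs of a group and a cell of the same level. Thus
$$\mathbb Q\{\tau^*\le M\}\le8M^3e^{-10J}\le\tfrac1{100}.$$
Finally, $\Lambda\le2$ up to time $\min\{\tau^*,M\}$. By optional stopping,
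$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}\Lambda(M)]\le2\mathbb Q(\mathcal E)+\mathbb E_{\mathbb Q}\big[\Lambda(\tau^*)\mathbf 1\{\tau^*\le M\}\big]\le2\mathbb Q(\mathcal E)+\tfrac1{50}.$$
Together with (6) this proves Lemma 5. ∎

## Appendix D. Bounded rewards (Theorem 3)

We round every reward at random to $\{0,1\}$, preserving its mean. The main loop and the formulas for $U$, $\Gamma$ and $\varepsilon_N$ stay the same. Only the trials and checks change.

**Trials.** Let $D=\lfloor N/(bL)\rfloor$ and $m=m_N=\lfloor D/L^4\rfloor$. The epoch is long if $m\ge1$, and then $N/m=O(bL^5)$. Each trial receives $b$ consecutive windows of $D$ steps, one for each batch of its first $m$ proposals.

At the start of a window the trial launches one check for each proposal in the batch. All check requests for this window are placed on their lanes, and afterwards all lanes of the window are drawn. The proposals are assigned by a uniformly random injection to the times at which lane 1 was drawn. If there are fewer than $m$ such times, the trial stops and reports 0. Their expected number is at least $L^3m$, so by Bernstein's inequality a trial stops in this way with probability at most $1/100$. Otherwise it reports the mean of its $m$ rewards.

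**Checks.** A check for arm $a$ has length $\ell=\min\{D,L^3/\omega\}$, with $\omega$ uniform on $(0,1)$. Thus $\mathbb E[\ell]\le L^4$. It requests $a$ independently with probability $\ell/D$ at each time of its window, and with probability $\ell/N$ at each time of $[2N,8N)$.

Let $\psi(p)=(\sqrt p,\sqrt{1-p})$, and let $\bar f$ be the average of the $f_u$ over the window. The check estimates $\psi(\bar f(a))$ from its window and $\psi(g_t(a))$ from its audit. Both estimates have the form $(\sqrt{n_1/\lambda},\sqrt{n_0/\lambda})$, where $n_1$ and $n_0$ count the observed ones and zeros, and $\lambda\ge\ell/L$ is the expected number of observations. The check passes if the two estimates are within Euclidean distance $2L/\sqrt\ell$.

**Replacing Lemma 4.** The number of check requests at any time is dominated by a sum of independent indicators with mean at most 3. This gives (a). Part (b) and the bound on $v_N$ are unchanged. By (A1), both estimates of every check have error at most $L/\sqrt\ell$. Hence all checks pass in a stochastic problem. In general, a check that passes at time $t$ satisfies, with $g=g_t$,
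$$\ell\,\|\psi(\bar f(a))-\psi(g(a))\|^2\le16L^2. \tag{9}$$
We use (9) in place of quietness in the definition of a misleading trial.

**Replacing Lemma 6.** Fix $g\in\mathcal F$, and condition on the trial not stopping early. By symmetry, the proposals of a batch are played at uniformly random distinct times of the window.

We compare the trial with an *ideal* one, in which each reward is a fresh Bernoulli variable with mean $p=\bar f(a)$. Reveal the times and rewards of a batch in the order of its proposals. The next reward has mean $\hat p$, the average of $f_u(a)$ over the unused times. The arms of the batch are fixed beforehand, so the variance bound for sampling without replacement gives
$$\mathbb E(\hat p-p)^2\le\frac{m\,p(1-p)}{(D-m)^2}.$$
The relative entropy of the two Bernoulli laws is at most $(\hat p-p)^2/(p(1-p))$, and it is zero if $p\in\{0,1\}$. By the chain rule and Pinsker's inequality, the two trials are within total variation distance $m/(D-m)\le1/100$.

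In the ideal trial let $h_i$ be the norm in (9) for proposal $i$. It is determined before reward $i$ is drawn. We distinguish two cases.

*Case 1: $\sum_ih_i^2>1/100$.* The terms with $h_i^2\le16L^2/D$ sum to at most $16/L^2\le1/200$. For every other term, (9) requires $\omega\ge Lh_i^2/16$. The lengths are independent of the trial, so all checks satisfy (9) with probability at most $e^{-L/3200}\le1/100$.

*Case 2: $\sum_ih_i^2\le1/100$.* Modify the ideal trial so that it uses the means $g(a)$ from the first proposal at which the running sum would exceed $1/100$. This changes nothing in the present case. A step with distance $h_i$ has Hellinger affinity $1-h_i^2/2$ to a step on $g$. In the modified trial, the product of these affinities is at least $1-1/200$ on every path. So the whole trial has affinity at least $1-1/200$ to a run on the stochastic problem $g$, and total variation distance at most $1/10$. As in Section 5.1, a run on $g$ reports less than $g^*-\varepsilon_N$ with probability at most $1/10$.

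Altogether a trial is misleading with probability at most $3/100+2/10<1/4$.

**The regret.** Section 5 now applies unchanged, with $\Gamma=O(L^3\sqrt{bn})$ and $\sum_NN\varepsilon_N=O(bL^6S^*+L^3\sqrt{bn})$. In Section 6, each proposal causes at most $1+7\,\mathbb E[\ell]/L\le8L^3$ plays in expectation. Hence $\mathbb E[R']=O(L^5)S(f)$, whatever the value of $b$. This proves the stochastic bound and the first adversarial bound.

For the second adversarial bound, use $b=\lceil\sqrt N\rceil$ in epoch $N$. Then $m_N\le b$, so each proposal can be a batch of its own. Long epochs have $m_N=\Omega(\sqrt N/L^5)$, and short epochs have $N=O(L^{10})$. The proof uses $S^*$ only to bound the regret of $m_N$ steps, so we may replace it by $cm_N^\alpha$ in $\varepsilon_N$. Both $\Gamma$ and $\sum_NN\varepsilon_N$ are then $\tilde O(cn^{(1+\alpha)/2})$. ∎
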